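\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\qed}{\hfill\ensuremath{\Box}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hal}{\hat{\alpha}}
\newcommand{\hp}{\hat{p}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}\ }

\begin{document}
\begin{center}
{\Large Sharp conditions for second-order minimaxity of\\[3pt]
Dirichlet predictive densities for multinomial models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
Keywords: chi-squared loss, Dirichlet prior, Kullback--Leibler divergence, large alphabets, power divergence

\begin{center}
{\bf Summary}
\end{center}

The next outcome of a multinomial experiment with $k$ categories is to be predicted from $N$ observations, when every cell probability is at least $\eps_N$. For fixed $k$ and Kullback--Leibler loss, the Dirichlet prior with parameter $1+1/\sqrt6$ is known to give a second-order minimax predictive density if $\eps_N$ lies in a narrow range. We replace this range by a necessary and sufficient condition. The result holds for every $k=o(N)$ and for the power divergence of every order $\nu>0$, with Dirichlet parameter $(1+\nu)/2+\sqrt{(1+\nu)/12}$. We also find the third term of the minimax risk on the truncated simplex, with an explicit constant. For $\nu\ge2$, which includes chi-squared loss, we find the second term on the closed simplex.

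\section{Introduction}

Let $x=(x_1,\ldots,x_k)$ be multinomial with index $N$ and cell probabilities $\theta$ in
\[
\Delta_\eps:=\Bigl\{\theta\ \Big|\ \theta_i\ge\eps\ (i=1,\ldots,k),\ \sum_i\theta_i=1\Bigr\},
\qquad 0\le\eps<1/k .
\]
A predictive density is a probability vector $q(x)=(q_1(x),\ldots,q_k(x))$ for the next outcome. Its loss is the power divergence of order $\nu>0$ (Cressie and Read, 1984),
\[
L(\theta,q):=\sum_i\ell(\theta_i,q_i),\qquad
\ell(s,t):=\frac{s^\nu t^{1-\nu}-\nu s-(1-\nu)t}{\nu(\nu-1)}\ge0,
\]
with $\ell(s,t):=s\log(s/t)-s+t$ for $\nu=1$. The order $\nu=1$ gives the Kullback--Leibler divergence. The orders $1/2$ and $2$ give multiples of the squared Hellinger distance and of the chi-squared divergence. We write
\[
R(\theta,q):=\E_\theta L(\theta,q(x)),\qquad
V_N(\eps):=\inf_q\sup_{\theta\in\Delta_\eps}R(\theta,q)
\]
for the risk and the minimax risk.

The Bayesian predictive density $p_\alpha$ of the Dirichlet prior proportional to $\prod_i\theta_i^{\alpha-1}$ gives category $i$ the probability $(x_i+\alpha)/(N+k\alpha)$. Put
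\[
\gamma:=\sqrt{\frac{1+\nu}{12}},\qquad
\hal:=\frac{1+\nu}{2}+\gamma,\qquad \hp:=p_{\hal},\qquad
D_N(\eps):=\sup_{\theta\in\Delta_\eps}R(\theta,\hp)-V_N(\eps).
\]
For $\nu=1$ we have $\hal=1+1/\sqrt6$. In this case, and for fixed $k$, Komaki (2012, Theorem~3) proved that $D_N(\eps_N)=o(N^{-2})$ if
\[
N^{-3/4}\ll\eps_N\ll N^{-1/\hal},\qquad 1/\hal\simeq0.7101 .
\]
He noted that these conditions are only sufficient, and suggested that the first might be weakened.

We determine exactly when the conclusion holds. Let $\nu>0$ be arbitrary, and let $k=k_N=o(N)$, so that the second-order scale is $k^2/N^2$. Theorem~3 states that $D_N(\eps_N)=o(k^2/N^2)$ if and only if $k\eps_N\to0$ and an explicit boundary condition holds. The boundary condition changes its nature at the chi-squared divergence:
\begin{center}
\begin{tabular}{ll}
$\nu<2$: & the threshold for $\eps_N$ is of order $1/N$ (about $3.6/N$ for $\nu=1$),\\
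$\nu=2$: & $N\eps_N-\log(N/k)\to\infty$,\\
$\nu>2$: & $Nk\eps_N^2\to\infty$.
\end{tabular}
\end{center}

We also sharpen the conclusion. If $\nu\le2$, $N\eps_N\to\infty$ and $k\eps_N\to0$, then Theorem~2 gives
\begin{equation}
V_N(\eps_N)=\frac{k-1}{2N}-\frac{A_k}{N^2}
-\{1+o(1)\}\frac{2\gamma k}{B_k}\,\frac{\eps_N^{\gamma}}{N^2},
\label{three}
\end{equation}
where, with $B$ the beta function,
\[
A_k:=(k-1)\Bigl[\gamma k+\frac{1+\nu}{24}\{(10-3\nu)k+3\nu-2\}\Bigr],\qquad
B_k:=B\bigl(1+\gamma,(k-1)(1+\gamma)\bigr).
\]
For $\nu<2$ the last term of \eqref{three} is asymptotically $-D_N(\eps_N)$. In particular, the $o(N^{-2})$ in Komaki's theorem is replaced by an asymptotic equivalent. For $\nu\ge2$, a modification of $\hp$ is second-order minimax with no truncation (Theorem~4). For example,
\begin{equation}
\inf_q\sup_{\theta\in\Delta_0}\E_\theta\sum_i\frac{(\theta_i-q_i)^2}{q_i}
=\frac{k-1}{N}-\frac{(k-1)(2k+1)}{N^2}+o\Bigl(\frac{k^2}{N^2}\Bigr).
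\label{chi}
\end{equation}

Most earlier work concerns the first term. For $\nu=1$ and $\eps=0$, Krichevskiy (1998) found the best rule $p_\alpha$. Braess and Sauer (2004) attained the minimax constant $(k-1)/2$ by treating small counts separately, an idea that we use for Theorem~4. Kamath et al.\ (2015) obtained the first term of \eqref{chi}, and the first term for smooth $f$-divergences when $\eps>0$ is fixed. Second-order risk expansions at interior points are given by Aslan (2006) for Bayesian predictive densities and by Sheena (2015) for maximum likelihood under power divergences.

The connection between second-order minimaxity and principal eigenfunctions is due to Levit (1980) and Bickel (1981); see Johnstone and MacGibbon (1992) for Poisson models. It motivates our choice of priors and predictive densities. Those results do not apply here, because the parameter set approaches a singular boundary and its dimension may grow.

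Section~2 gives an exact formula for the risk of $p_\alpha$. Section~3 contains the minimax theorems, and Section~4 comments on their scope. All lemmas are proved in the Appendix.

\section{Exact and asymptotic evaluation of the risk function}

Throughout, $\nu>0$ is fixed, $k=k_N\ge2$, and
\[
\mu:=k/N\to0,\qquad M:=N+k\hal,\qquad m:=(k-1)(1+\gamma).
\]
Constants, including those implied by $O$ and $\asymp$, never depend on $N$, $k$, $\eps$ or $\theta$. Note that $B_k\asymp k^{-1-\gamma}$.

For $\alpha>0$, let $c:=\alpha-\nu/2$ and $S(s):=\sinh(s/2)/(s/2)$, and define
\[
h(u):=\begin{cases}(1-u)^c\,S(-\log(1-u))^{2-\nu},&0<u<1,\\ 0,&u\ge1,\end{cases}
\qquad
K_\alpha(u):=\frac{h(u)-1+cu}{\nu u},
\]
with $K_\alpha(\infty):=c/\nu$. Let $\xi_N\sim\mathrm{Beta}(\nu,N+1)$ and $\xi\sim\mathrm{Gamma}(\nu,1)$. For a positive sequence $\delta$ and a Poisson variable $Y$ with mean $\lambda\ge0$, put
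\[
r(\lambda;\delta):=\E\,\ell(\lambda,\delta(Y))-\tfrac12 .
\]
We write $r_\alpha(\lambda)$ when $\delta(y)=y+\alpha$.

\head{Theorem 1.}
Let $b_N:=(N+k\alpha)^{\nu-1}N!/\Gamma(N+\nu)$. For all $N$, $k$, $\alpha>0$ and $\theta\in\Delta_0$,
\begin{equation}
R(\theta,p_\alpha)=\frac{b_N-1}{\nu(\nu-1)}
+\frac{b_N}{N+\nu}\Bigl\{-\frac{kc}{\nu}+\sum_{i=1}^k\E K_\alpha(\xi_N/\theta_i)\Bigr\}.
\label{exact}
\end{equation}
For $\nu=1$ the first term means $\log(N+k\alpha)-\psi(N+1)$, where $\psi$ is the digamma function. Moreover, $r_\alpha(\lambda)=\E K_\alpha(\xi/\lambda)$. \qed

\bigskip
We draw the consequences first and prove the theorem afterwards. For $\alpha=\hal$, write \eqref{exact} as
\begin{equation}
R(\theta,\hp)=\rho_N+\kappa_N\sum_if_N(\theta_i),\qquad
\kappa_N:=\frac{b_N}{N+\nu},\qquad f_N(t):=\E K_{\hal}(\xi_N/t).
\label{add}
\end{equation}
This defines the constant $\rho_N$.

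\head{Corollary 1.}
We have $M\kappa_N=1+O(\mu)$ and
\begin{equation}
\rho_N=\frac{k-1}{2N}-\frac{A_k}{N^2}+O(\mu^3).
\label{rho}
\end{equation}
The functions $f_N$ are continuous and uniformly bounded, $\sup_{0\le t\le1}|f_N(t)-r_{\hal}(Nt)|\to0$, and
\begin{equation}
f_N(t)=\frac{\gamma(\nu+1)(\nu-2)}{36(Nt)^2}+O((Nt)^{-3})\qquad(1/N\le t\le1).
\label{tail}
\end{equation}

\head{Proof.}
Here $c=1/2+\gamma$, so that $2-\nu=12c(1-c)$. Stirling's series gives
\[
\log b_N=(\nu-1)\Bigl\{\log\frac{M}{N+\nu/2}-\frac{\nu(2-\nu)}{24N^2}+O(N^{-3})\Bigr\}.
\]
For $\nu=1$ the braces give the expansion of $\log M-\psi(N+1)$. This proves the claim on $\kappa_N$. Substitution shows that the coefficient of $N^{-1}$ in $\rho_N$ is $(k-1)/2$, that the remainder is $O(\mu^3)$, and that the coefficient of $N^{-2}$ is
\[
-(k-1)\Bigl\{\frac{c^2(k+1)}2+\frac{c(k-1)}2+\frac{\nu(2-\nu)(k-1)}8+\frac\nu4\Bigr\}=-A_k .
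\]

The function $K_{\hal}$ is bounded outside $[1/2,1]$ and integrable on $[1/2,1]$. The density of $\log(N\xi_N)$ converges to that of $\log\xi$ both uniformly and in $L^1$. Continuity, boundedness and uniform convergence follow.

As $u\to0$,
\[
h(u)=(1-u)^c\Bigl\{1+\frac{c(1-c)}2(u^2+u^3)+O(u^4)\Bigr\}
=1-cu+\frac{\gamma(\nu-2)}{36}u^3+O(u^4).
\]
Hence $|K_{\hal}(u)-\gamma(\nu-2)u^2/(36\nu)|\le Cu^3$ outside $[1/2,1]$. On $[1/2,1]$ the density of $\xi_N/t$ is at most $C(Nt)^\nu e^{-Nt/2}$. Since $\E\xi_N^2=\nu(\nu+1)N^{-2}+O(N^{-3})$ and $\E\xi_N^3=O(N^{-3})$, we obtain \eqref{tail}. \qed

\head{Corollary 2.}
Let $F_N(\eps):=\max_{\eps\le t\le1}f_N(t)$. Then $-CN^{-2}\le F_N(\eps)\le C$, and
\[
\sup_{\theta\in\Delta_\eps}R(\theta,\hp)=\rho_N+(k-1)\kappa_NF_N(\eps)+O(\mu^3).
\]

\head{Proof.}
The bounds on $F_N$ follow from Corollary~1 and $F_N\ge f_N(1)$. By \eqref{tail}, $f_N=O(\mu^2)$ on $[1/k,1]$. Every $\theta$ has a coordinate in this interval, which gives the upper bound on the risk. If $F_N(\eps)$ is attained at some $t\le1/k$, the lower bound follows by setting $k-1$ coordinates equal to $t$. Otherwise $F_N(\eps)=O(\mu^2)$, and we take $\theta=(1/k,\ldots,1/k)$. \qed

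\bigskip
The following sign properties of the Poisson risk are needed in Section~3.

\head{Lemma 1.}
\begin{enumerate}
\item[(1)] If $1/3\le\nu<2$, then $r_{\hal}$ has at most one zero in $(0,\infty)$.
\item[(2)] Let $\alpha_0:=(1+\nu)/2+1/4$. Then $r_{\alpha_0}(\lambda)<r_{\hal}(\lambda)$ for all $\lambda\ge0$.
\item[(3)] Let $\nu\ge2$, $\delta(0):=\nu/2-\eta$, and $\delta(y):=y+\nu/2+\eta$ for $y\ge1$. If $\eta>0$ is small enough, then $r(\lambda;\delta)<0$ for all $\lambda\ge0$. \qed
\end{enumerate}

\head{Proof of Theorem 1.}
We express a negative moment through the generating function, a classical device (cf.\ Chao and Strawderman, 1972). Let $X\sim\mathrm{Bi}(N,t)$ with $t>0$, and suppose first that $\nu>1$. In
\[
y^{1-\nu}=\frac1{\Gamma(\nu-1)}\int_0^\infty s^{\nu-2}e^{-sy}\dd s,
\]
put $y=X+\alpha$ and $u=1-e^{-s}$. Since $(s/u)^{\nu-2}(1-u)^{\alpha-1}=h(u)$, we get
\[
t^\nu\E(X+\alpha)^{1-\nu}
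=\frac{t^\nu}{\Gamma(\nu-1)}\int_0^{1/t}u^{\nu-2}h(u)(1-tu)^N\dd u .
\]
Insert $h(u)=1-cu+\nu uK_\alpha(u)$ and evaluate the beta integrals. The result is
\begin{equation}
t^\nu\E(X+\alpha)^{1-\nu}
=\frac{N!}{\Gamma(N+\nu)}\Bigl[t+\frac{\nu-1}{N+\nu}\{-c+\nu\E K_\alpha(\xi_N/t)\}\Bigr].
\label{mom}
\end{equation}
Locally uniformly in $\operatorname{Re}\nu>0$, the function $K_\alpha$ is bounded outside $[1/2,1]$ and has an integrable majorant on $[1/2,1]$. Both sides of \eqref{mom} are therefore analytic in this half-plane, and \eqref{mom} holds for all $\nu>0$. For $t=0$ both sides vanish. Summation in
\[
\nu(\nu-1)R(\theta,p_\alpha)=(N+k\alpha)^{\nu-1}\sum_i\theta_i^\nu\E(x_i+\alpha)^{1-\nu}-1
\]
gives \eqref{exact} for $\nu\ne1$.

The same calculation with $e^{-\lambda u}$ in place of $(1-tu)^N$ gives
\[
\lambda^\nu\E(Y+\alpha)^{1-\nu}=\lambda+(\nu-1)\{-c+\nu\E K_\alpha(\xi/\lambda)\},
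\]
which yields the formula for $r_\alpha$. Both formulas extend to $\nu=1$ by continuity. \qed

\section{Minimax predictive densities}

We first evaluate $V_N(\eps_N)$ beyond the second order. The characterization in Theorem~3 then follows from the monotonicity of $V_N$ and one further construction.

\head{Theorem 2.}
Suppose that $k\eps_N\to0$ and $(N/k)(k\eps_N)^{\max(1,2\gamma)}\to\infty$. Then
\[
V_N(\eps_N)=\rho_N-\{1+o(1)\}\frac{2\gamma k}{B_k}\,\frac{\eps_N^\gamma}{N^2}.
\]
For $\nu\le2$ the second assumption is simply $N\eps_N\to\infty$. \qed

\bigskip
We abbreviate $\eps:=\eps_N$, $\sigma:=(k\eps)^\gamma$ and $\Lambda:=2\gamma\eps^\gamma/B_k\asymp k\sigma$. The last term in the theorem has size $k\Lambda/N^2\asymp\sigma\mu^2$. The assumptions say that
\begin{equation}
\sigma\to0,\qquad N\eps\to\infty,\qquad \mu=o(\sigma^2).
\label{ass}
\end{equation}
In particular, Theorem~2 and \eqref{rho} imply \eqref{three}.

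The lower bound uses the prior
\[
\pi_N(\theta)\propto\prod_i\theta_i^\gamma\phi(\theta_i)^2,\qquad
\phi(t):=\{1-(\eps/t)^\gamma\}_+ ,
\]
which is supported on $\Delta_\eps$. Lemmas~2 and~3 describe it.

\head{Lemma 2.}
Under \eqref{ass}, the marginal density of $\theta_1$ is at most $\{1+o(1)\}\,t^\gamma\phi(t)^2/B_k$, uniformly in $t$. \qed

\head{Lemma 3.}
Assume \eqref{ass} and let $\eta>0$. For large $N$ and every predictive density $q$,
\[
\E_{\pi_N}\{R(\theta,\hp)-R(\theta,q)\}
\le\frac{(2+\eta)k}{N^2}\,\E_{\pi_N}\frac{\theta_1\phi'(\theta_1)^2}{\phi(\theta_1)^2}
+C_\eta\bigl\{\mu\,\E_{\pi_N}(N\theta_1)^{-2}+\mu^6\bigr\}.
\]
\qed

\bigskip
The upper bounds use predictive densities $q^g$ of the form
\[
q^g_i(x)\propto x_i+\hal+g(x_i).
\]

\head{Lemma 4.}
Let $\omega:[0,\infty)\to(0,2]$ be nonincreasing, with $(1+y)^\gamma\omega(y)$ nondecreasing. Let $g\in C^2[0,N]$ satisfy
\[
|g^{(j)}(y)|\le C_0\,\omega(y)(1+y)^{-j}\qquad(j=0,1,2),
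\]
and let $y+\hal+g(y)\ge1/C_0$ at all integers $y$. Both $\omega$ and $g$ may depend on $N$. Then, for large $N$, there is a function $T$ on $[0,N]$ such that
\[
R(\theta,q^g)\le\rho_N+\frac1M\sum_iT(N\theta_i)\qquad(\theta\in\Delta_0)
\]
and the following hold.
\begin{enumerate}
\item[(1)] For $\lambda=Nt\ge1$, with $g$, $g'$ and $\omega$ evaluated at $\lambda$, and with $C$ depending only on $\nu$ and $C_0$,
\[
T(\lambda)\le(1-t)g'+\frac{\gamma(1-t)-mt}{\lambda}\,g+\frac{g^2}{2\lambda}
+\frac C{\lambda^2}+C\omega\,(\lambda^{-1}+\mu)(\lambda^{-1/2}+\mu).
\]
\item[(2)] If $g$ is the restriction of a fixed function on $[0,\infty)$, then $T(\lambda)\to r(\lambda;\delta_g)$ uniformly on bounded sets, where $\delta_g(y):=y+\hal+g(y)$. \qed
\end{enumerate}

\head{Proof of Theorem 2.}
Put $\omega(\lambda):=\{(1+N\eps)/(1+N\eps+\lambda)\}^\gamma+\sigma$. For $\lambda=Nt$ with $\eps\le t\le1$ we have $\omega\asymp(\eps/t)^\gamma+\sigma$, and so $\lambda\omega^2\ge C^{-1}\min(N\eps,\sigma^2/\mu)$. By \eqref{ass},
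\begin{equation}
\lambda^{-1/2}+\mu=o(\omega)\quad\text{uniformly in }\eps\le t\le1 .
\label{small}
\end{equation}

\emph{Lower bound.}
By Lemma~2,
\[
\E_{\pi_N}\frac{\theta_1\phi'(\theta_1)^2}{\phi(\theta_1)^2}
\le\frac{1+o(1)}{B_k}\int_\eps^\infty\gamma^2\eps^{2\gamma}t^{-1-\gamma}\dd t
=\{1+o(1)\}\frac\Lambda2 .
\]
The same integral on $t\le1/k$, together with $\omega^2/t\le Ck\sigma^2$ on $t>1/k$, gives $\E_{\pi_N}\{\omega(N\theta_1)^2/\theta_1\}=O(k\sigma)$. Hence \eqref{small} implies $\E_{\pi_N}(N\theta_1)^{-2}=o(\sigma\mu)$. By \eqref{add} and \eqref{tail},
\[
\E_{\pi_N}R(\theta,\hp)=\rho_N+o(\sigma\mu^2).
\]
The minimax risk is at least the Bayes risk under $\pi_N$. Since $\eta$ in Lemma~3 is arbitrary, we obtain $V_N(\eps)\ge\rho_N-\{1+o(1)\}k\Lambda/N^2$.

\emph{Upper bound.}
Let
\[
G_1(t):=t^{-\gamma}(1-t)^{-m}\int_t^1s^\gamma(1-s)^{m-1}\dd s
=\int_0^1(1-s+s/t)^\gamma(1-s)^{m-1}\dd s .
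\]
The first expression shows that
\begin{equation}
(1-t)G_1'+\frac{\gamma(1-t)-mt}{t}\,G_1=-1,\qquad G_1\le B_kt^{-\gamma}(1-t)^{-m}.
\label{ode}
\end{equation}
The second shows that $G_1\asymp k^{-1}\{1+(kt)^{-\gamma}\}$, and that $|t^jG_1^{(j)}|\le CG_1$ for $j=1,2$.

Fix $a\in(0,1)$; the constants below may depend on $a$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,a^{1/(2\gamma)}]$ and to $1$ on $[1,\infty)$. Define
\begin{equation}
z(t):=a(\eps/t)^\gamma,\qquad
G(t):=\chi(t/\eps)\frac{a^2\Lambda G_1(t)}{1-z(t)},\qquad g(y):=G(y/N),
\label{rule}
\end{equation}
with $G:=0$ where $\chi$ vanishes. Elsewhere $z\le\sqrt a$. Thus $g\ge0$ satisfies the hypotheses of Lemma~4, and $G\asymp\omega$ on $[\eps,1]$. On this interval, \eqref{ode} gives
\[
(1-t)G'+\frac{\gamma(1-t)-mt}{t}\,G+\frac{G^2}{2t}
=-\frac{a^2\Lambda}{1-z}+\frac{G}{t(1-z)}\Bigl\{\frac{a^2\Lambda G_1}2-\gamma(1-t)z\Bigr\}.
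\]
The expression in braces is at most $\gamma z\{a(1-t)^{-m}-(1-t)\}$. Since $m\asymp k$, there is a constant $y_0\in(0,1)$ such that this is at most $-\omega/C$ for $kt\le y_0$. For $kt>y_0$ we have $\omega^2/t\le Ck\sigma^2$. On all of $[\eps,1]$, the right side of the last display is therefore at most
\[
-a^2\Lambda-\frac{\omega^2}{Ct}+Ck\sigma^2 .
\]
By \eqref{small}, the two error terms in Lemma~4(1), multiplied by $N$, are
\[
o\bigl(\omega^2(t^{-1}+k)\bigr)=o(\omega^2/t+k\sigma^2).
\]
It follows that $NT(Nt)\le-a^2\Lambda+O(k\sigma^2)=-\{a^2+o(1)\}\Lambda$ on $[\eps,1]$. Hence
\[
\sup_{\theta\in\Delta_\eps}R(\theta,q^g)\le\rho_N-\{a^2+o(1)\}k\Lambda/N^2 .
\]
Letting $a\uparrow1$ completes the proof. \qed

\bigskip
To show that the boundary condition is necessary, we must improve on $\hp$ near the boundary at no second-order cost in the interior. The next lemma provides the means.

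\head{Lemma 5.}
Let $\delta$ be a positive sequence with $\delta(y)=y+\alpha_0$ for all large $y$, where $|\alpha_0-(1+\nu)/2|<\gamma$. There is $\lambda_0<\infty$ with the following property. For every $\eta>0$ there is a function $g$, independent of $N$ and $k$, such that uniformly in $\theta\in\Delta_0$,
\[
R(\theta,q^g)\le\rho_N+\frac1M\sum_{i:\,N\theta_i\le\lambda_0}\{r(N\theta_i;\delta)+\eta\}+o(\mu^2).
\]
\qed

\head{Theorem 3.}
Let $\nu>0$, $2\le k=k_N=o(N)$ and $0\le\eps_N<1/k$. Then
\begin{equation}
\sup_{\theta\in\Delta_{\eps_N}}R(\theta,\hp)
=\inf_q\sup_{\theta\in\Delta_{\eps_N}}R(\theta,q)+o(k^2/N^2)
\label{main}
\end{equation}
holds if and only if both of the following hold:
\[
\text{(I)}\quad k\eps_N\to0,\qquad\qquad\text{(II)}\quad F_N(\eps_N)=o(k/N).
\]

\head{Proof.}
Assume (I). We can choose $\eps'_N\ge\eps_N$ with $k\eps_N'\to0$ so slowly that Theorem~2 applies. Then
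\begin{equation}
V_N(\eps_N)\ge V_N(\eps'_N)=\rho_N-o(\mu^2).
\label{low}
\end{equation}
If (II) also holds, the maximum risk of $\hp$ is $\rho_N+o(\mu^2)$ by Corollary~2. This proves \eqref{main}.

Conversely, assume \eqref{main}. By Corollary~2, $V_N(\eps_N)\ge\rho_N-\eta_N\mu^2$ for some $\eta_N\to0$. Choose $k\eps'_N\to0$ so slowly that Theorem~2 applies and $\eta_N=o((k\eps'_N)^\gamma)$. Then $V_N(\eps'_N)<V_N(\eps_N)$ for large $N$. This forces $\eps_N<\eps'_N$, which proves (I).

For (II), apply Lemma~5 to $\delta(y)=y+\alpha_0$, with $\alpha_0$ from Lemma~1(2). This is allowed because $\gamma>1/4$. Choose $\eta>0$ by
\[
3\eta=\min_{0\le\lambda\le\lambda_0}\{r_{\hal}(\lambda)-r_{\alpha_0}(\lambda)\},
\]
and write $F:=F_N(\eps_N)$. Let $N$ be large and $\theta\in\Delta_{\eps_N}$. By Corollary~1, each term of the sum in Lemma~5 is at most $f_N(\theta_i)-\eta\le F-\eta$. There are at most $k-1$ terms, since $N/k>\lambda_0$. Hence
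\[
V_N(\eps_N)\le\rho_N+\frac{k-1}M(F-\eta)_++o(\mu^2).
\]
Subtract this from Corollary~2, and recall that $F$ is bounded and $M\kappa_N\to1$. Whenever $F\ge0$, we get
\[
D_N(\eps_N)\ge\frac{k-1}{2M}\min(F,\eta)-o(\mu^2).
\]
Thus \eqref{main} implies $\max(F,0)=o(\mu)$. Since $F\ge-CN^{-2}$, (II) follows. \qed

\head{Corollary 3.}
\begin{enumerate}
\item[(1)] If $\nu<2$, then $r_{\hal}$ has a smallest zero $\lambda_->0$ and a largest zero $\lambda_+<\infty$, and these coincide for $\nu\ge1/3$. Condition (II) holds if $\liminf N\eps_N>\lambda_+$, and fails if $\liminf N\eps_N<\lambda_-$.
\item[(2)] If $\nu=2$, then (II) is equivalent to $N\eps_N-\log(N/k)\to\infty$.
\item[(3)] If $\nu>2$, then (II) is equivalent to $Nk\eps_N^2\to\infty$.
\item[(4)] If $\nu<2$, $N\eps_N\to\infty$ and $k\eps_N\to0$, then
$D_N(\eps_N)\sim2\gamma k\,\eps_N^\gamma/(B_kN^2)$.
\end{enumerate}

\head{Proof.}
(1) We have $r_{\hal}(0)=c/\nu>0$. Letting $N\to\infty$ in \eqref{tail} shows that $r_{\hal}(\lambda)<0$ for large $\lambda$. With Lemma~1(1), this proves the claims about the zeros. If $\liminf N\eps_N>\lambda_+$, then Corollary~1 shows that $f_N<0$ on $[\eps_N,1]$ for large $N$, so $F_N(\eps_N)=O(N^{-2})$. If $\liminf N\eps_N<\lambda_-$, then $f_N(\eps_N)$ has a positive limit along a subsequence.

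(2) Here $K_{\hal}(u)=(1-1/u)_+/2$, and integration gives $f_N(t)=(1-t)^{N+2}/2$. So (II) reads $(1-\eps_N)^{N+2}=o(k/N)$. This follows from the stated condition. It fails along any subsequence with $N\eps_N\le\log(N/k)+C$, because $N\eps_N^2\to0$ along it.

(3) By Corollary~1, $F_N(\eps_N)\asymp(1+N\eps_N)^{-2}$.

(4) As in (1), $F_N(\eps_N)=O(N^{-2})$. Combine Corollary~2 with Theorem~2. \qed

\bigskip
For Kullback--Leibler loss, the threshold $\lambda_-=\lambda_+$ is the unique positive root of
\[
\lambda e^{-\lambda}\sum_{y\ge0}\frac{\lambda^y}{y!}\log\frac{y+1+1/\sqrt6}{\lambda}=\frac12+\frac1{\sqrt6}.
\]
Numerically it is about $3.6$; this value is not used in any proof.

\head{Theorem 4.}
Let $\nu\ge2$. There is a function $g$, depending only on $\nu$, such that for all $k=o(N)$ and all $\eps_N\ge0$ with $k\eps_N\to0$, both $V_N(\eps_N)$ and $\sup_{\theta\in\Delta_0}R(\theta,q^g)$ equal
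\[
\frac{k-1}{2N}-\frac{A_k}{N^2}+o\Bigl(\frac{k^2}{N^2}\Bigr).
\]

\head{Proof.}
Since $\gamma\ge1/2$, Lemma~5 applies to the sequence $\delta$ of Lemma~1(3). In Lemma~5 take $\eta:=-\max_{[0,\lambda_0]}r(\,\cdot\,;\delta)>0$. Then $R(\theta,q^g)\le\rho_N+o(\mu^2)$ on $\Delta_0$. The result follows from \eqref{low} and \eqref{rho}. \qed

\bigskip
For $\nu=2$ we have $2A_k=(k-1)(2k+1)$, which gives \eqref{chi}.

\section{Discussion}

The two conditions in Theorem~3 have different origins. If (I) fails, the constraint $\theta_i\ge\eps_N$ lowers the minimax risk at the second order, and $\hp$ does not exploit it. If (II) fails, $\hp$ gives too much probability to rare categories. When $\nu<2$, $k\eps_N\to0$ and $N\eps_N\to\infty$, the remaining excess of $\hp$ is of order $(k/N)^2(k\eps_N)^\gamma$. The explicit predictive density defined by \eqref{rule}, with $a\uparrow1$ slowly, removes the leading term of this excess.

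Some cases are not covered. We have not shown that $\lambda_-=\lambda_+$ for $\nu<1/3$, although Theorem~3 is an exact characterization there as well. For $\nu>2$, the third term of the minimax risk is proved only in the range stated in Theorem~2. The closed simplex is treated only for $\nu\ge2$. The proof of Theorem~4 applies to any other order for which some sequence $\delta$ as in Lemma~5 satisfies $r(\lambda;\delta)<0$ for all $\lambda\ge0$.

\appendix
\section{Proofs of lemmas}

We use the following standard consequences of Bernstein's inequality. If $X\sim\mathrm{Bi}(N,t)$ and $\lambda=Nt$, then for fixed $p\ge1$ and real $s$,
\begin{equation}
\|X-\lambda\|_p\le C(1+\lambda)^{1/2},\quad
\Pr(|X-\lambda|>\lambda/2)\le2e^{-\lambda/12},\quad
\|(1+X)^s\|_p\le C(1+\lambda)^s .
\label{bin}
\end{equation}
The same bounds hold for a Poisson variable with mean $\lambda$.

\head{Proof of Lemma 1.}
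(1) Let $p:=1-c\in(0,1/6]$. We first show that $K_{\hal}<0$ on $(0,1)$. Put $s=-\log(1-u)$ and $H(p):=\log\{1+p(e^s-1)\}$. Since $2-\nu=12p(1-p)$, the claim is
\[
\frac{H(p)-pH(1)}{p(1-p)}>12\log S(s).
\]
The left side is minus the divided difference $H[0,p,1]$. It decreases in $p$ because $H'''>0$, so it suffices to take $p=1/6$. With $y=e^s>1$, the claim becomes
\[
\log y>Q(y):=(y-1)\,y^{-2/5}\Bigl(\frac{y+5}6\Bigr)^{-3/5}.
\]
Direct differentiation gives
\[
yQ'(y)=\frac{2y+1}3\,y^{-2/5}\Bigl(\frac{y+5}6\Bigr)^{-8/5},\qquad
\{\log(yQ'(y))\}'=-\frac{2(y-1)^2}{y(2y+1)(y+5)} .
\]
Hence $yQ'(y)<1$ for $y>1$, and the claim follows from $Q(1)=0$.

For $u\ge1$ we have $K_{\hal}(u)=(c-1/u)/\nu$. Thus $K_{\hal}$ is negative on $(0,1/c)$ and positive on $(1/c,\infty)$. By Theorem~1,
\[
\Gamma(\nu)\lambda^{-\nu}e^{\lambda/c}\,r_{\hal}(\lambda)
=\int_0^\infty u^{\nu-1}K_{\hal}(u)e^{-\lambda(u-1/c)}\dd u,
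\]
and the right side is strictly decreasing in $\lambda$.

(2) Let $\alpha\ge\alpha_0$, let $y\ge0$ be an integer, and put $z:=y+1+\nu/2$. Concavity of $\psi$ and the bound $\psi(z)\le\log z-1/(2z)$ give
\[
\Bigl\{\frac{\Gamma(y+1+\nu)}{y!}\Bigr\}^{1/\nu}\le e^{\psi(z)}\le z-\frac12+\frac1{8z}<y+\alpha .
\]
Therefore
\[
\lambda^\nu\E(Y+\alpha)^{-\nu}\le\sum_{y\ge0}\frac{e^{-\lambda}\lambda^{y+\nu}}{\Gamma(y+1+\nu)}=\Pr(\xi\le\lambda)<1 .
\]
It follows that $\partial_\alpha r_\alpha(\lambda)=\{1-\lambda^\nu\E(Y+\alpha)^{-\nu}\}/\nu>0$. Since $\hal>\alpha_0$, the assertion holds.

(3) Write $\Phi(\lambda,\eta):=r(\lambda;\delta)$ for $0\le\eta\le1/4$. For $\alpha=\nu/2$ we have $c=0$ and $h\le1$, with $h=0$ on $[1,\infty)$. By Theorem~1, $\Phi(0,0)=0$ and $\Phi(\lambda,0)<0$ for $\lambda>0$.

The derivative $\partial_\eta\Phi$ is continuous and equals $-1/\nu$ at $\lambda=0$. As $\lambda\to\infty$, the contribution of $Y=0$ to it is exponentially small. With $v=(Y+\nu/2+\eta)/\lambda-1$, we therefore have, uniformly in $\eta$,
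\[
\partial_\eta\Phi=\E\Bigl(v-\frac{1+\nu}2v^2\Bigr)+O(\lambda^{-3/2})=\frac{\eta-1/2}\lambda+O(\lambda^{-3/2}).
\]
So $\Phi$ is strictly decreasing in $\eta$ for all $\lambda$ outside a compact subset of $(0,\infty)$. On that compact set, $\Phi<0$ for small $\eta$ by continuity. \qed

\head{Proof of Lemma 2.}
Integrating out $(\theta_2,\ldots,\theta_k)/(1-\theta_1)$ shows that the marginal density has the form
\[
B_k^{-1}t^\gamma\phi(t)^2(1-t)^{m-1}W(kt).
\]
Here $W$ is nonincreasing, because $\phi$ is nondecreasing. Since $m>1$, it is enough to prove $W(0)\le1+o(1)$.

Let $Z$ and $Z'$ be independent copies of $kt$, where $t$ has density proportional to $t^\gamma\phi(t)^2(1-t)^{m-1}$. Without the factor $\phi^2$, the variable $kt$ has mean $1$, a bounded second moment, and a density of order $y^\gamma$ at $y\in(0,3/2)$, uniformly in $k$. Also $\phi(y/k)\to1$ for each $y>0$. Hence $\E Z\to1$ and $\E W(Z)\to1$. Symmetry gives $\E_{\pi_N}\theta_1=1/k$, that is, $\E\{ZW(Z)\}=\E W(Z)$. Consequently
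\[
\E|Z-Z'|\,|W(Z)-W(Z')|=2(\E Z-1)\,\E W(Z)\to0 .
\]
Fix $y\in(0,1/2)$. Restricting to the events $\{Z\le y,\ Z'>2y\}$ and $\{Z>y,\ Z'<y/2\}$ bounds the left side from below by
\[
\frac y2\min\{\Pr(Z'>2y),\Pr(Z'<y/2)\}\;\E|W(Z)-W(y)| .
\]
Both probabilities stay away from zero. Hence $W(y)\to1$.

The function $(1-t)^{m-1}W(kt)$ is proportional to the $(k-1)$-fold convolution of the log-concave function $t^\gamma\phi(t)^2$, evaluated at $1-t$. Convolution preserves log-concavity (Pr\'ekopa, 1973). For $y<1/4$ we therefore have
\[
W(0)\le\frac{W(y)^2}{W(2y)}\,(1-2y/k)^{-m},
\]
so that $\limsup W(0)\le e^{Cy}$. Let $y\downarrow0$. \qed

\head{Proof of Lemma 3.}
Expectations refer to the joint law of $(\theta,x)$ under $\pi_N$. Put
\[
n:=N+k(1+\gamma),\qquad Z:=\frac M{n+(\nu-1)/2}=1+O(\mu),\qquad
v_i:=\E\Bigl[\Bigl(\frac{\theta_i}{Z\hp_i}\Bigr)^\nu\Bigm|x\Bigr].
\]
Since $\hp$ and $q$ both sum to one,
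\begin{align}
\E[L(\theta,\hp)-L(\theta,q)\mid x]
&=Z^\nu\sum_i\bigl\{\ell(v_i^{1/\nu}\hp_i,\hp_i)-\ell(v_i^{1/\nu}\hp_i,q_i)\bigr\}\notag\\
&\le Z^\nu\sum_i\hp_i\,\ell(v_i^{1/\nu},1).
\label{gain}
\end{align}
With $p:=6+1/\nu$, for every $\eta>0$ we have
\begin{equation}
\ell(v^{1/\nu},1)\le\frac{1+\eta}{2\nu^2}(v-1)^2+C_\eta|v-1|^p\qquad(v\ge0).
\label{quad}
\end{equation}

We evaluate $v_i$ by integration by parts. Let
\[
a_j:=\frac{2\phi'(\theta_j)}{\phi(\theta_j)},\qquad
s_i:=\theta_i\Bigl(a_i-\sum_j\theta_ja_j\Bigr),
\qquad\text{so that}\quad\sum_i\frac{s_i^2}{\theta_i}\le\sum_i\theta_ia_i^2 .
\]
Fix $i$, and put $y:=x_i+1+\gamma$ and $w:=n\theta_i/y-1$. The vector field $\theta_i(\mathbf e_i-\theta)$, where $\mathbf e_i$ is the $i$th unit vector, is tangent to the simplex and has divergence $1-k\theta_i$. The posterior density is $C^1$ and vanishes outside $\Delta_\eps$. For smooth $f$, the divergence theorem gives
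\[
\E[yw\,f(\theta_i)\mid x]=\E[\theta_i(1-\theta_i)f'(\theta_i)+s_if(\theta_i)\mid x].
\]
Taking $f=1$ and $f=w$, we obtain
\[
y\,\E[w\mid x]=\E[s_i\mid x],\qquad
y\,\E[w^2\mid x]=\E\Bigl[(1+w)-\frac yn(1+w)^2+s_iw\Bigm|x\Bigr].
\]
Define
\[
J:=\frac{|s_i|}y\Bigl(|w|+\frac1y\Bigr)+\frac1{y^2}+\frac{|w|+w^2}y+|w|^3+|w|^{3+\nu}.
\]
Taylor's formula and $1\le y\le n$ give
\[
\E[(1+w)^\nu\mid x]=1+\frac{\nu(\nu-1)}2\Bigl(\frac1y-\frac1n\Bigr)+\frac\nu y\E[s_i\mid x]+O(\E[J\mid x]).
\]
To obtain $v_i$, we multiply this by
\[
\Bigl\{\frac{1+(\nu-1)/(2n)}{1+(\nu-1)/(2y)}\Bigr\}^\nu
=1-\frac{\nu(\nu-1)}2\Bigl(\frac1y-\frac1n\Bigr)+O(y^{-2}).
\]
Hence
\begin{equation}
v_i-1=\frac\nu y\E[s_i\mid x]+O(\E[J\mid x]).
\label{vi}
\end{equation}

Let $\zeta_i:=(N\theta_i)^{-1/2}+\mu$, which tends to zero uniformly on $\Delta_\eps$. By \eqref{bin}, given $\theta$, every fixed moment norm of $w$ and of $(\theta_i/(Z\hp_i))^\nu-1$ is $O(\zeta_i)$. Since $s_i$ depends only on $\theta$, H\"older's inequality yields, uniformly on $\Delta_\eps$,
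\[
\E\Bigl[\frac{\hp_is_i^2}{y^2}\Bigm|\theta\Bigr]=\{1+o(1)\}\frac{s_i^2}{N^2\theta_i},\qquad
\E[\hp_iJ^2\mid\theta]\le C\zeta_i^2\frac{s_i^2}{N^2\theta_i}+C\theta_i\zeta_i^6 .
\]
Apply the conditional Jensen inequality to \eqref{vi} and to the definition of $v_i$. For large $N$ this gives
\[
\E\,\hp_i(v_i-1)^2\le(1+\eta)\frac{\nu^2}{N^2}\E\frac{s_i^2}{\theta_i}+C_\eta\E\,\theta_i\zeta_i^6,\qquad
\E\,\hp_i|v_i-1|^p\le C\,\E\,\theta_i\zeta_i^6 .
\]
By symmetry,
\[
\sum_i\E\,\theta_ia_i^2=4k\,\E\frac{\theta_1\phi'(\theta_1)^2}{\phi(\theta_1)^2},\qquad
\sum_i\E\,\theta_i\zeta_i^6\le C\{\mu\,\E(N\theta_1)^{-2}+\mu^6\}.
\]
Substituting into \eqref{gain} and \eqref{quad}, and renaming $\eta$, proves the lemma. \qed

\head{Proof of Lemma 4.}
For $X\sim\mathrm{Bi}(N,t)$ and $\lambda=Nt$, define
\[
U(\lambda):=\E\{\ell(Mt,X+\hal+g(X))-\ell(Mt,X+\hal)\}.
\]
For $\lambda\ge1$, put $\tau:=\lambda^{-1}+\mu$ and $\zeta:=\lambda^{-1/2}+\mu$, so that $\tau\le\zeta$ and $\zeta^2\le2\tau$. We claim that
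\begin{equation}
U(\lambda)=(1-t)g'+\Bigl\{\hal(1-kt)-\frac{1+\nu}2(1-t)\Bigr\}\frac g\lambda+\frac{g^2}{2\lambda}+O(\omega\tau\zeta).
\label{U}
\end{equation}
The hypotheses give $\sup|g|\le C_0(1+\lambda)^\gamma\omega(\lambda)$. So $U=O(\omega)$ for bounded $\lambda$, which proves \eqref{U} in that range. By the same bound and \eqref{bin}, the event $|X-\lambda|>\lambda/2$ contributes $O(\omega e^{-\lambda/C})$ to each expectation involving $g$ below.

On the complementary event, for large $\lambda$, put $v:=(X+\hal)/(Mt)-1$. Since $\partial_y\ell(s,y)=\{1-(s/y)^\nu\}/\nu$, the integrand of $U$ equals
\[
g(X)\Bigl(v-\frac{1+\nu}2v^2\Bigr)+\frac{g(X)^2}{2Mt}+O\bigl(\omega\,(|v|^3+|v|\lambda^{-1}+\lambda^{-2})\bigr).
\]
On the same event, $g(X)=g+g'\,(X-\lambda)+O(\omega(X-\lambda)^2/\lambda^2)$. Moreover $\|v\|_p=O(\zeta)$, and
\[
\E v=\frac NM\,\frac{\hal(1-kt)}\lambda,\qquad
\E\{(X-\lambda)v\}=\frac NM(1-t),\qquad
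\E v^2=\frac{N^2}{M^2}\,\frac{1-t}\lambda+O(\tau^2).
\]
Since $N/M=1+O(\mu)$, we obtain \eqref{U}.

It remains to account for the normalization of $q^g$. Let $\lambda_i:=N\theta_i$, $\omega_i:=\omega(\lambda_i)$, and
\[
s:=1+\frac1M\sum_ig(x_i),\qquad
\tilde L:=\sum_i\ell(\theta_i,sq^g_i)=\frac1M\sum_i\ell\bigl(M\theta_i,x_i+\hal+g(x_i)\bigr).
\]
We have $\tilde L=s^{1-\nu}L(\theta,q^g)+\ell(1,s)$ and $s=1+O(\mu)$. Hence
\begin{equation}
L(\theta,q^g)\le s^{\nu-1}\tilde L
\le\Bigl\{1+\frac{\nu-1}M\sum_ig(x_i)+\frac{C\mu}M\sum_i|g(x_i)|\Bigr\}\tilde L .
\label{norm}
\end{equation}
By \eqref{bin} and the bound $\ell(a,b)\le C(a-b)^2(a+b)^{-1}(1+a/b)^{1+\nu}$, the $i$th summand of $M\tilde L$ has $L^2$ norm $O(1+k\mu\theta_i)$. Thus $\|\tilde L\|_2=O(\mu)$. Similarly,
\[
\|g(x_i)-g(\lambda_i)\|_2\le C\omega_i(1+\lambda_i)^{-1/2}.
\]
By \eqref{add}, Corollary~1 and \eqref{U},
\[
\E\tilde L=R(\theta,\hp)+\frac1M\sum_iU(\lambda_i)
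=\frac{k-1}{2N}+O\Bigl(\mu^2+\frac1N\sum_j\frac1{1+\lambda_j}\Bigr).
\]
Since $\omega$ is nonincreasing, Chebyshev's sum inequality gives
\[
\sum_i\omega_i\sum_j\frac1{1+\lambda_j}\le k\sum_i\frac{\omega_i}{1+\lambda_i}.
\]
Take expectations in \eqref{norm}, and use the Cauchy--Schwarz inequality to replace $g(x_i)$ by $g(\lambda_i)$. The preceding estimates give the risk bound of the lemma with
\[
T(\lambda):=M\kappa_Nf_N(\lambda/N)+U(\lambda)+\frac{(\nu-1)(k-1)}{2N}g(\lambda)
+C\mu\,\omega(\lambda)\{(1+\lambda)^{-1/2}+\mu\}.
\]
Part (1) follows from \eqref{tail}, \eqref{U} and the identity
\[
\hal(1-kt)-\frac{1+\nu}2(1-t)+\frac{(\nu-1)(k-1)}2\,t=\gamma(1-t)-mt .
\]
For part (2), the first term of $T$ tends to $r_{\hal}(\lambda)$ by Corollary~1. For bounded $\lambda$ the integrand of $U$ is bounded, so Poisson approximation gives $U(\lambda)\to r(\lambda;\delta_g)-r_{\hal}(\lambda)$. The other terms are $O(\mu)$. All of this is uniform on bounded sets. \qed

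\head{Proof of Lemma 5.}
Let $d:=\hal-\alpha_0\in(0,2\gamma)$ and $\beta:=\frac12\min(1,\gamma-d/2)$. Choose $g_0\in C^2[0,\infty)$ that equals $\delta(y)-y-\hal$ at the integers and equals $-d$ for all large $y$. For $y_1\ge1$, put
\[
\omega(y):=(1+y/y_1)^{-\beta},\qquad g:=g_0\,\omega .
\]
Then $\delta_g(y)$ lies between $\delta(y)$ and $y+\hal$. The hypotheses of Lemma~4 hold with $C_0$ independent of $y_1$.

For large $\lambda$ we have $g=-d\omega$, $0\le g'\le d\beta\omega/\lambda$ and $(1+\lambda)^{-1/2}\le\omega\le1$. Lemma~4(1) gives
\[
T(\lambda)\le\omega(\lambda)\Bigl\{-\frac{d(\gamma-d/2-\beta)}\lambda+C\lambda^{-3/2}+C\mu\Bigr\}.
\]
Hence there is $\lambda_0$, independent of $y_1$, such that
\[
T(\lambda)\le\omega(\lambda)\Bigl(C\mu-\frac{d\beta}{2\lambda}\Bigr)\qquad(\lambda>\lambda_0).
\]
The right side is positive only for $\lambda\ge d\beta/(2C\mu)$, and there $\omega(\lambda)=o(1)$ for fixed $y_1$. So $T\le o(\mu)$ on $(\lambda_0,N]$. The coordinates in this range contribute at most $o(\mu^2)$ to the risk bound.

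As $y_1\to\infty$, $r(\lambda;\delta_g)\to r(\lambda;\delta)$ uniformly on $[0,\lambda_0]$. Fix $y_1$ so that the difference is below $\eta/2$. By Lemma~4(2), $T(\lambda)\le r(\lambda;\delta)+\eta$ on $[0,\lambda_0]$ for large $N$. \qed

\section*{References}
\small
\begin{description}
\item Aslan, M. (2006). Asymptotically minimax Bayes predictive densities. \emph{Ann. Statist.} 34, 2921--2938.
\item Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1301--1309.
\item Braess, D. and Sauer, T. (2004). Bernstein polynomials and learning theory. \emph{J. Approx. Theory} 128, 187--206.
\item Chao, M. T. and Strawderman, W. E. (1972). Negative moments of positive random variables. \emph{J. Amer. Statist. Assoc.} 67, 429--431.
\item Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests. \emph{J. Roy. Statist. Soc. B} 46, 440--464.
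\item Johnstone, I. M. and MacGibbon, K. B. (1992). Minimax estimation of a constrained Poisson vector. \emph{Ann. Statist.} 20, 807--831.
\item Kamath, S., Orlitsky, A., Pichapati, D. and Suresh, A. T. (2015). On learning distributions from their samples. \emph{Proc. Mach. Learn. Res.} 40, 1066--1100.
\item Komaki, F. (2012). Asymptotically minimax Bayesian predictive densities for multinomial models. \emph{Electron. J. Stat.} 6, 934--957. arXiv:1112.0818.
\item Krichevskiy, R. E. (1998). Laplace's law of succession and universal encoding. \emph{IEEE Trans. Inform. Theory} 44, 296--303.
\item Levit, B. Ya. (1980). On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25, 552--568.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Sheena, Y. (2015). Asymptotic expansion of the risk of maximum likelihood estimator with respect to $\alpha$-divergence as a measure of the difficulty of specifying a parametric model. arXiv:1510.08226.
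\end{description}

\end{document}
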